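# Hypothesis Testing for Correlation Network Data without the Underlying Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Two populations of brain networks often have to be compared from one sample covariance matrix per subject, without the time series behind it. The standard link-wise test averages these matrices. In this article, we determine how much information the matrices retain, and show how to extract the part that averaging misses. We assume a matrix normal model with $p$ nodes, $t$ time points, and a temporal covariance common to all subjects. The retained fraction of Fisher information is the same for every link and every spatial covariance. It is nondecreasing in $p$, and is at least $(t+1)/\{3(t+2)\}$ when $p\ge t\ge2$, however strong the autocorrelation. We find its limit explicitly when $p$ and $t$ grow proportionally and the temporal spectrum converges within a compact subset of $(0,\infty)$. Unless the limiting spectrum is flat, the limit lies strictly between the efficiency of averaging and one. In the same regime, with comparable group sizes growing faster than $(\log p)^2$, we construct tests that come arbitrarily close to this efficiency without knowing either covariance. They asymptotically control the family-wise error rate or the false discovery rate. A matching lower bound gives the exact constant in the minimax detection boundary.

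## 1 Introduction

In functional connectivity studies, the recording of each subject is commonly reduced to a matrix of associations between brain regions. Xia and Li (2019a) developed global and link-wise two-sample tests for the case where only these matrices are available. Their statistics are standardized differences of entrywise averages. When the time series are available and matrix normal, one can instead remove the temporal correlation before testing (Xia and Li, 2019b). Xia and Li (2019a, Section 2.3) remarked that the first approach may be less powerful than the second. The remark raises a question: how much of the loss comes from discarding the time series, and how much from averaging the matrices?

Several lines of work bear on this question. The variance inflation of a sample correlation under autocorrelation is well understood (Bartlett, 1935; Afyouni et al., 2019). Correcting for it restores the level of a test, but leaves the estimator unchanged. Varoquaux et al. (2010) compared connectivity matrices after standardizing them by a group mean and passing to a tangent space. Lodhia et al. (2022) showed that a harmonic mean can beat the arithmetic mean in operator norm. They considered Wishart matrices, for which the arithmetic mean is sufficient. Ayadi et al. (2024) derived the Fisher metric of elliptical Wishart laws, which form a different family. Burda and Jarosz (2022) studied our model, with the aim of shrinking the eigenvalues of a single matrix. To our knowledge, neither the information that such matrices carry about a link nor a test attaining it has been obtained.

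Specifically, for subject $l=1,\ldots,n_d$ in group $d=1,2$, let
$$
X_{d,l}=\Sigma_d^{1/2}Z_{d,l}\Lambda^{1/2},\qquad S_{d,l}=t^{-1}X_{d,l}X_{d,l}^{\mathsf T}. \tag{1}
$$
The $Z_{d,l}$ are independent $p\times t$ matrices of independent standard normal variables. The matrices $\Sigma_d$ and $\Lambda$ are positive definite and unknown, with $\operatorname{tr}\Lambda=t$. Only the $S_{d,l}$ are observed. We measure a link by its Fisher-transformed correlation,
$$
\zeta_{ij}(\Sigma)=\operatorname{artanh}\{\Sigma_{ij}/(\Sigma_{ii}\Sigma_{jj})^{1/2}\},\qquad \Delta_{ij}=\zeta_{ij}(\Sigma_1)-\zeta_{ij}(\Sigma_2).
$$
We test the global hypothesis $H_0$ that all $\Delta_{ij}$ vanish, and the individual hypotheses $H_{0,i,j}:\Delta_{ij}=0$, for $1\le i<j\le p$. All results also hold for partial correlation links, with $-\zeta_{ij}(\Sigma^{-1})$ in place of $\zeta_{ij}(\Sigma)$.

We make three contributions. First, we show that a single number describes the retained information. We bound it in finite samples, and compute its limit $e$ when $p/t$ converges. The limit involves the integral of a cubed spectral density. Such integrals are familiar from free Fisher information (Voiculescu, 1993; Shiber, 2006) and additive matrix denoising (Maillard et al., 2022). Second, we construct explicit link statistics whose efficiency approaches $e$, with no sparsity or eigenvalue condition on $\Sigma_d$. Finally, we show that the detection boundary for $\max|\Delta_{ij}|$ is $\{2\log q/(nte)\}^{1/2}$, where $q=p(p-1)/2$ and $n=n_1n_2/(n_1+n_2)$. The asymptotic results use the conditions of Section 2.1.

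The following notation is used throughout. For a $p\times p$ matrix $M$, let $\tau(M)=\operatorname{tr}(M)/p$, $M^\circ=M-\tau(M)I$ and $|M|_2^2=\tau(MM^{\mathsf T})$. Let $\|M\|$ be its operator norm. Write $\mathbf 1$ for a vector of ones, and $\Phi$ for the standard normal distribution function.

Section 2 gives the conditions and the information bounds. Section 3 constructs the statistics, and Section 4 studies the tests. Section 5 evaluates the gain for autoregressive series. Section 6 contains the lemmas and proofs.

## 2 Model Conditions and Retained Information

### 2.1 Model conditions

**(C1)** $p,t\to\infty$ with $p/t\to\gamma\in(0,\infty)$. The eigenvalues of $\Lambda$ lie in $[C_0^{-1},C_0]$ for a constant $C_0$, and their empirical distribution converges weakly to a law $\nu$.

**(C2)** $n_1\asymp n_2$ and $(\log p)^2=o(n)$.

Condition (C1) covers stationary series with a positive continuous spectral density. Centering each series is also covered, since it replaces $t$ by $t-1$ and $\Lambda$ by a compression, up to an irrelevant scalar. Condition (C2) allows far fewer subjects than nodes. Write $\nu_j=\int\lambda^j\,d\nu$, so that $\nu_1=1$.

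We use the following facts (Marchenko and Pastur, 1967; Silverstein and Bai, 1995; Silverstein and Choi, 1995). Under (C1), the spectral distribution of $Z\Lambda Z^{\mathsf T}/t$ converges weakly, in probability, to a compactly supported law $\mu$. Its Cauchy transform $g(z)=\int(z-x)^{-1}d\mu(x)$ satisfies
$$
z=\frac1{g(z)}+\int\frac{\lambda}{1-\gamma\lambda g(z)}\,d\nu(\lambda),\qquad \operatorname{Im}z>0, \tag{2}
$$
and extends continuously to $\mathbb R\setminus\{0\}$. The law $\mu$ has mass $\mu_0=(1-1/\gamma)_+$ at zero, and density $\rho=-\operatorname{Im}g/\pi$ on $(0,\infty)$.

### 2.2 Finite-sample information

For a traceless symmetric $H$, consider the submodel
$$
\Sigma_\theta=\Sigma^{1/2}\exp(\theta H)\Sigma^{1/2}. \tag{3}
$$
With $\Lambda$ known, one series $X$ has Fisher information $t\operatorname{tr}(H^2)/2$ at $\theta=0$. Each link moves at unit speed along some such submodel with $\operatorname{tr}(H^2)=2$; see (17).

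**Theorem 1.** *Let $p\ge2$, and let $\Lambda$ be any positive definite matrix with trace $t$. There is a number $e_p=e_p(\Lambda)\le1$ such that, for all $\Sigma$ and $H$, the Fisher information of $S$ in (3) at $\theta=0$ is $e_p\,t\operatorname{tr}(H^2)/2$. This number is nondecreasing in $p$. With $r=\min(p,t)$,*
$$
e_p\ge\max\left\{\frac{t}{\operatorname{tr}(\Lambda^2)},\ \frac{p^3-(p-r)^3-r}{3t(p-1)(p+2)}\right\}. \tag{4}
$$

The first term in (4) is Bartlett's efficiency of the sample correlation, and can be as small as order $1/t$. The second does not involve $\Lambda$. It equals $(t+1)/\{3(t+2)\}$ at $p=t$, and tends to one as $p/t\to\infty$. Additional nodes can therefore be informative about a link even when they are independent of both its endpoints. For $t=1$, the second term is $p/(p+2)$, the efficiency of Tyler's (1987) shape estimator.

### 2.3 Limiting information

Define $h(x)=2x\operatorname{Re}g(x)-1$ for $x>0$, and $h(0)=-1/\gamma$.

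**Theorem 2.** *Under (C1), $e_p$ converges to*
$$
e=e(\gamma,\nu)=\gamma\int h^2\,d\mu=\frac\gamma3\left\{1-\mu_0^3+4\pi^2\int_0^\infty x^2\rho(x)^3\,dx\right\}. \tag{5}
$$

**Proposition 1.** *Let $\nu$ have mean one and compact support in $(0,\infty)$.*

*(i) The function $e(\gamma,\nu)$ is nondecreasing in $\gamma$. It tends to $1/\nu_2$ as $\gamma\to0$, and to $1$ as $\gamma\to\infty$.*

*(ii) If $\nu$ is not a point mass, then $1/\nu_2<e(\gamma,\nu)<1$ for every $\gamma\in(0,\infty)$.*

*(iii) The infimum of $e(\gamma,\nu)$ over all such $\nu$ is $\gamma(1-\mu_0^3)/3$.*

This answers the question of Section 1. Of the total loss $1-1/\nu_2$, the part $1-e$ is due to discarding the time series, and the part $e-1/\nu_2$ is due to averaging. Both are positive unless the limiting spectrum is flat. Part (iii) shows that the second bound in (4) is asymptotically sharp.

## 3 Power Enhancement

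### 3.1 Intuition

Take $\Sigma=I$. The score of $X$ is linear in the whitened matrix $A=X\Lambda^{-1}X^{\mathsf T}/t$, so the score of $S$ is linear in $\mathsf E(A\mid S)$. The leading eigenvectors of $S$ are aligned with the temporal components of high variance. Damping the large eigenvalues thus acts as a partial whitening. The proof of Theorem 2 identifies the best transformation as $I+\gamma h(S)$.

Since $\Sigma$ and $h$ are unknown, we standardize by the group average and approximate $h$ by rational functions. This gives a one-step estimator in the sense of Le Cam. The estimator is affine equivariant, which removes any need for conditions on $\Sigma$.

### 3.2 Test statistics

Fix distinct positive numbers $c_1,c_2,\ldots$ with an accumulation point in $(0,\infty)$, and an integer $k\ge0$. Let $f_0(x)=x$, and $f_a(x)=x/(x+c_a)$ for $a\ge1$. Put $m_a=\int f_a\,d\mu$, $b_0=1$, and $b_a=m_a(1-m_a)$ for $a\ge1$. Define
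$$
V=\left\{\frac{\operatorname{Cov}_\mu(f_a,f_{a'})}{b_ab_{a'}}\right\}_{0\le a,a'\le k},\qquad w=\frac{V^{-1}\mathbf 1}{\mathbf 1^{\mathsf T}V^{-1}\mathbf 1},\qquad e^{(k)}=\gamma\,\mathbf 1^{\mathsf T}V^{-1}\mathbf 1. \tag{6}
$$

**Proposition 2.** *Under (C1), $V$ is positive definite, $e^{(0)}=1/\nu_2$, and $e^{(k)}\uparrow e$ as $k\to\infty$.*

**Algorithm 1.** Link statistics with power enhancement. Steps 1–3 are applied to each group $d$.

- **Step 1.** Compute the average $\bar S_d$. Let $\hat\mu$ be the pooled empirical distribution of the eigenvalues of $\bar S_d^{-1/2}S_{d,l}\bar S_d^{-1/2}$, $l=1,\ldots,n_d$. Compute $\hat m_a,\hat b_a,\hat V,\hat w$ with $\hat\mu$ in place of $\mu$.

- **Step 2.** Set $\hat\Sigma^{(0)}=\bar S_d$ and, for $1\le a\le k$,
$$
\hat\Sigma^{(a)}=\frac1{\hat b_a}\left\{\frac1{n_d}\sum_{l=1}^{n_d}S_{d,l}(S_{d,l}+c_a\bar S_d)^{-1}\bar S_d-\hat m_a^2\bar S_d\right\}.
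$$

- **Step 3.** Set $\hat\Sigma_d=\sum_{a=0}^k\hat w_a\hat\Sigma^{(a)}$ and $\hat v_d=(n_d\,p\,\mathbf 1^{\mathsf T}\hat V^{-1}\mathbf 1)^{-1}$.

- **Step 4.** With $\hat\sigma^2=\hat v_1+\hat v_2$, output
$$
T_{ij}=\{\zeta_{ij}(\hat\Sigma_1)-\zeta_{ij}(\hat\Sigma_2)\}/\hat\sigma,\qquad P_{ij}=2\{1-\Phi(|T_{ij}|)\}.
$$

If $\bar S_d$, $\hat V$ or $\hat\Sigma_d$ is not positive definite, we set all $T_{ij}=0$. This event has vanishing probability. The choice $k=0$ gives the test based on the arithmetic mean.

**Theorem 3.** *Suppose (C1) and (C2) hold and $k$ is fixed. On an enlarged probability space there are variables $\xi_{ij}$, each exactly standard normal, such that, uniformly in $\Sigma_1$ and $\Sigma_2$,*
$$
\max_{i<j}\left|T_{ij}-\Delta_{ij}/\hat\sigma-\xi_{ij}\right|=o_P\{(\log p)^{-1/2}\},\qquad nt\hat\sigma^2=1/e^{(k)}+o_P(1).
$$

## 4 Two-sample Tests

### 4.1 Global test

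For $\alpha\in(0,1)$, let $\Psi_\alpha^{(k)}=I(\min_{i<j}P_{ij}\le\alpha/q)$. For $c>0$, define
$$
\mathcal U(c)=\left\{(\Sigma_1,\Sigma_2):\max_{i<j}|\Delta_{ij}|\ge c\{\log q/(nt)\}^{1/2}\right\}.
$$

**Theorem 4.** *Suppose (C1) and (C2) hold.*

*(i) For fixed $k$, the size of $\Psi_\alpha^{(k)}$ is at most $\alpha+o(1)$. Its minimum power over $\mathcal U(c)$ tends to one if $c^2>2/e^{(k)}$, and is at most $\alpha+o(1)$ if $c^2<2/e^{(k)}$.*

*(ii) If $c^2<2/e$, every test based on the $S_{d,l}$ with size at most $\alpha+o(1)$ has minimum power at most $\alpha+o(1)$ over $\mathcal U(c)$. This holds even if $\Lambda$ is known.*

By Proposition 2, every $c>(2/e)^{1/2}$ is covered by some finite $k$. The minimax constant is therefore $(2/e)^{1/2}$, and it is the same whether or not $\Lambda$ is known. Averaging needs the constant $(2\nu_2)^{1/2}$. If the series are observed and $\Lambda$ is known, the whitened matrices are sufficient, and the case $\Lambda=I$ gives the constant $\sqrt2$.

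### 4.2 Simultaneous test

We consider two rules. The Bonferroni rule rejects $H_{0,i,j}$ when $P_{ij}\le\alpha/q$. The rule of Benjamini and Yekutieli (2001) rejects the hypotheses with the $R$ smallest $p$-values. Here $R$ is the largest $j$ with $P_{(j)}\le j\alpha/(q\ell_q)$, or zero if there is none, and $\ell_q=\sum_{j\le q}1/j$.

**Theorem 5.** *Suppose (C1) and (C2) hold and $k$ is fixed. Uniformly in $\Sigma_1$ and $\Sigma_2$, the first rule has family-wise error rate at most $\alpha+o(1)$, and the second has false discovery rate at most $\alpha+o(1)$.*

These rules need no assumption on the dependence between links, and may be conservative.

### 4.3 Comparison to the test of Xia and Li

Our results differ from those of Xia and Li (2019a) in three respects.

First, their optimality result concerns the rate $(\log q)^{1/2}$, with sufficient and necessary constants that are not matched. Theorem 4 gives the exact constant for model (1). It shows that the maximum test based on averages misses this constant whenever $\nu$ is nondegenerate.

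Second, their enhancement reweights $p$-values, and draws its gain from sparsity. Ours lowers the variance of every link estimate. It needs no sparsity, and it also improves the global test.

Third, their moment conditions cover many kinds of networks, whereas we rely on model (1). We do not treat non-Gaussian series, or covariances that vary between subjects of one group. If each $S_{d,l}$ is rescaled to unit diagonal before release, Theorem 4(ii) still applies, but our guarantees for Algorithm 1 do not.

## 5 Numerical Analysis

The gain can be bounded without simulation. Let $I_j(s)=\int\{s\lambda/(1+s\lambda)\}^j\,d\nu$. Section 6.4 shows that, for any $s>0$ with $I_1(s)<\gamma$, a suitable $c_1$ gives
$$
e\ge e^{(1)}\ge I_1(s)^2\{1/I_2(s)-1/\gamma\}. \tag{7}
$$

For a first-order autoregression with coefficient $\phi$, the law $\nu$ is that of $(1-\phi^2)/(1-2\phi\cos\omega+\phi^2)$ with $\omega$ uniform on $(0,\pi)$. Thus $\nu_2=(1+\phi^2)/(1-\phi^2)$. With $Q=1+2\nu_2s+s^2$, integration gives $I_1=sQ^{-1/2}$ and $I_2=I_1-sI_1'=s^2(\nu_2+s)Q^{-3/2}$. The bound (7) becomes
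$$
Q^{1/2}/(\nu_2+s)-s^2/(\gamma Q).
$$

**Table 1.** Limiting efficiency of averaging, and the lower bound (7) rounded down. The three bounds use $s=\nu_2/4$, $2\nu_2/3$ and $\nu_2$, respectively.

| $\phi$ | Averaging | $\gamma=1/2$ | $\gamma=1$ | $\gamma=2$ |
|---|---|---|---|---|
| 0.5 | 0.600 | 0.63 | 0.66 | 0.76 |
| 0.7 | 0.342 | 0.47 | 0.59 | 0.72 |
| 0.9 | 0.105 | 0.38 | 0.55 | 0.70 |

For $\gamma=1$ and $s=2\nu_2/3$ we have $Q\ge4s^2$. Hence $e\ge4/5-1/4=0.55$ for every $|\phi|<1$, whereas the efficiency of averaging vanishes as $|\phi|\to1$. At $\phi=0.9$ and $\gamma=1$, averaging asymptotically needs more than five times as many subjects for the same precision.

## 6 Supplementary Material

### 6.1 Additional lemmas

We may take $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_t)$. Put
$$
W=Z\Lambda Z^{\mathsf T}/t,\qquad A=ZZ^{\mathsf T}/t,\qquad B=\mathsf E(A\mid W).
$$
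Call a collection of random symmetric matrices *invariant* if simultaneous orthogonal conjugation preserves its law. The pair $(A,W)$ is invariant. Averaging over the orthogonal group gives a version of $B$ that is an equivariant function of $W$. This version commutes with every orthogonal matrix that commutes with $W$. Hence $BW=WB$.

Under (C1), $\|A\|$ and $\|W\|$ have bounded moments of all orders. They exceed a large constant with exponentially small probability.

**Lemma 1.** *Let $(M_1,M_2)$ be invariant and square integrable, and let $d_p=(p-1)(p+2)/2$. For every traceless symmetric $H$,*
$$
\mathsf E\{\operatorname{tr}(HM_1)\operatorname{tr}(HM_2)\}=\operatorname{tr}(H^2)\,\mathsf E\operatorname{tr}(M_1^\circ M_2^\circ)/d_p.
$$

*Proof.* The orthogonal group acts irreducibly on the $d_p$-dimensional space of traceless symmetric matrices. The left side is an invariant quadratic form, so it is a multiple of $\operatorname{tr}(H^2)$. Summing over an orthonormal basis identifies the multiple. ∎

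Define
$$
\beta(\lambda,z)=\frac1{1-\gamma\lambda g(z)},\qquad K(z)=\int|\beta|^2d\nu,\qquad J(z)=2zg(z)-1,\qquad \psi=1+\gamma h.
$$
Equation (2) is equivalent to
$$
\gamma(zg-1)=\int(\beta-1)\,d\nu. \tag{8}
$$

**Lemma 2.** *The functions $K$ and $J$ are bounded on the upper half-plane. At every $x>0$ with $\rho(x)>0$,*
$$
\int|\beta-1|^2d\nu=\gamma,\qquad K(x)=\psi(x),\qquad\int\lambda|\beta|^2d\nu=x.
$$

*Proof.* The imaginary part of (2) reads
$$
\operatorname{Im}z=\frac{|\operatorname{Im}g|}{|g|^2}\left(1-\frac1\gamma\int|\beta-1|^2d\nu\right).
$$
So $\int|\beta-1|^2d\nu\le\gamma$, with equality at the stated points. Together with (8), this bounds $K$ and $J$. The second identity follows from $|\beta|^2=1+2\operatorname{Re}(\beta-1)+|\beta-1|^2$ and the real part of (8). The third is the imaginary part of (8). ∎

The first limit in the next lemma is of the type obtained by Ledoit and Péché (2011). The second will show that no other function of $W$ predicts $A$ asymptotically better than $\psi(W)$. Finer results on individual eigenvector overlaps appear in Ding et al. (2024) and Lin and Pan (2024); we do not need them.

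**Lemma 3.** *Assume (C1). Fix $z$ with $\eta=\operatorname{Im}z>0$, and let $G=(zI-W)^{-1}$. Then*
$$
\mathsf E\tau(AG)\to g(1-\gamma+\gamma zg),\qquad \mathsf E\tau(AGAG^*)\to\gamma|g|^2K+K^2|\operatorname{Im}g|/\eta.
$$

*Proof.* Let $y_1,\ldots,y_t$ be the columns of $Z/\sqrt t$. Let $G_a$ and $G_{ab}$ be the resolvents with the indicated columns removed. For $a\ne b$, the Sherman–Morrison formula gives
$$
y_a^{\mathsf T}Gy_a=\beta_a\,y_a^{\mathsf T}G_ay_a,\qquad y_a^{\mathsf T}Gy_b=\beta_a\beta_{ab}\,y_a^{\mathsf T}G_{ab}y_b,
$$
where
$$
\begin{aligned}
\beta_a&=(1-\lambda_ay_a^{\mathsf T}G_ay_a)^{-1}=1+\lambda_ay_a^{\mathsf T}Gy_a,\\
\beta_{ab}&=(1-\lambda_by_b^{\mathsf T}G_{ab}y_b)^{-1}=1+\lambda_by_b^{\mathsf T}G_ay_b.
\end{aligned}
$$
All resolvents have norm at most $1/\eta$, so the last expressions are bounded in every $L^j$.

Removing a column changes the trace of a resolvent by at most $1/\eta$. Also, $y_a^{\mathsf T}G_ay_a$ and $y_b^{\mathsf T}G_{ab}y_b$ have conditional variance $O(1/t)$. Both therefore tend to $\gamma g$ in probability, uniformly in the indices. Since $|1-\gamma\lambda_ag|\ge\gamma|\operatorname{Im}g|/C_0$, the differences $\beta_a-\beta(\lambda_a,z)$ and $\beta_{ab}-\beta(\lambda_b,z)$ tend to zero in every $L^j$, again uniformly.

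Next, $\sqrt t\,y_a^{\mathsf T}G_{ab}y_b$ is bounded in $L^4$, and
$$
t\,\mathsf E|y_a^{\mathsf T}G_{ab}y_b|^2=t^{-1}\mathsf E\operatorname{tr}(G_{ab}G_{ab}^*)\to\gamma|\operatorname{Im}g|/\eta.
$$
Substitute these limits into $\tau(AG)=p^{-1}\sum_ay_a^{\mathsf T}Gy_a$ and $\tau(AGAG^*)=p^{-1}\sum_{a,b}|y_a^{\mathsf T}Gy_b|^2$, and use (8). ∎

### 6.2 Proof of Theorem 1

An invertible transformation of the data reduces (3) to $\Sigma=I$. The likelihood ratio of $X$ against $\theta=0$ is then
$$
\exp\left(-\tfrac t2\operatorname{tr}[\{\exp(-\theta H)-I\}A]\right). \tag{9}
$$
It is differentiable in $L^2$ at zero. The likelihood ratio of $S$ is its conditional expectation, so the score of $S$ is $t\operatorname{tr}(HB)/2$. Lemma 1 gives the stated information, with
$$
e_p=t\,\mathsf E\operatorname{tr}\{(B^\circ)^2\}/(2d_p)=t\,\mathsf E(B_{12}^2). \tag{10}
$$
Since $t\mathsf E(A_{12}^2)=1$, we have $e_p\le1$. Adding a row to $Z$ leaves $A_{12}$ unchanged and enlarges the $\sigma$-field of $W$, which proves monotonicity. Moreover, $\mathsf E(B_{12}W_{12})=1/t$ and $\mathsf E(W_{12}^2)=\operatorname{tr}(\Lambda^2)/t^2$. The Cauchy–Schwarz inequality gives the first bound in (4).

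For the second bound, let $x_1\ge\cdots\ge x_p$ and $u_1,\ldots,u_p$ be the eigenvalues and eigenvectors of $W$. Outside the zero set of a nonzero polynomial in $Z$, the first $r$ eigenvalues are positive and distinct. Fix $j\le\min(r,p-1)$, and let $\Pi_j(W)$ project onto the first $j$ eigenvectors.

The matrix $W_\theta=\exp(\theta H/2)W\exp(\theta H/2)$ has the law of $S$ under $\theta$. Put
$$
\ell(\theta)=\sum_{i\le j}\log x_i(W_\theta)=\max_{U^{\mathsf T}U=I_j}\log\det\{U^{\mathsf T}W^{1/2}\exp(\theta H)W^{1/2}U\}.
$$
By the Cauchy–Binet formula in an eigenbasis of $H$, each determinant is a nonnegative combination of exponentials in $\theta$. Hence $\ell$ is convex. For each fixed $\theta$, first-order perturbation theory gives $\ell'(\theta)=\operatorname{tr}\{H\Pi_j(W_\theta)\}$ almost surely. It also gives
$$
\ell''(0)=\sum_{i\le j<i'}\frac{x_i+x_{i'}}{x_i-x_{i'}}(u_i^{\mathsf T}Hu_{i'})^2\ge\sum_{i\le j<i'}(u_i^{\mathsf T}Hu_{i'})^2.
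$$
The eigenvectors can be taken Haar distributed. By Lemma 1, each of the last summands then has mean $\operatorname{tr}(H^2)/(2d_p)$.

Apply Fatou's lemma to the nonnegative quotients $\{\ell'(\theta)-\ell'(0)\}/\theta$. Since $\operatorname{tr}(H\Pi_j)$ is a bounded statistic,
$$
\frac t2\mathsf E\{\operatorname{tr}(H\Pi_j)\operatorname{tr}(HB)\}=\frac{d}{d\theta}\mathsf E\ell'(\theta)\Big|_{\theta=0}\ge\frac{j(p-j)\operatorname{tr}(H^2)}{2d_p}.
$$
By Lemma 1, this says that $t\,\mathsf E\operatorname{tr}(\Pi_jB^\circ)\ge j(p-j)$.

Let $\Gamma$ have eigenvectors $u_i$, with eigenvalue $p+1-2i$ for $i\le r$ and $-r$ for $i>r$. It is traceless, and $\operatorname{tr}(\Pi_j\Gamma)=j(p-j)$. It is also a multiple of $I$ plus a fixed nonnegative combination of the $\Pi_j$. Therefore
$$
t\,\mathsf E\operatorname{tr}(\Gamma B^\circ)\ge\operatorname{tr}(\Gamma^2)=\{p^3-(p-r)^3-r\}/3.
$$
The Cauchy–Schwarz inequality and (10) finish the proof. ∎

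### 6.3 Proof of Theorem 2

*Lower bound.* The maps $f\mapsto\mathsf E\tau\{Af(W)\}$ define probability measures on $[0,\infty)$ with bounded means. By Lemma 3, they converge weakly to the measure with Cauchy transform $g(1-\gamma+\gamma zg)$. By Stieltjes inversion, this measure has density $\psi\rho$ on $(0,\infty)$. Its mass at zero is $\mu_0(1-\gamma+\gamma\mu_0)=0$. It is therefore $\psi\,d\mu$. In particular,
$$
\int h\,d\mu=0,\qquad\int\frac{h(x)}{z-x}\,d\mu(x)=g(z)\{zg(z)-1\}. \tag{11}
$$
For bounded continuous $f$,
$$
\mathsf E\tau(B^2)\ge2\mathsf E\tau\{Af(W)\}-\mathsf E\tau\{f(W)^2\}\to\int(2f\psi-f^2)\,d\mu.
$$
Letting $f\to\psi$ in $L^2(\mu)$ gives $\liminf\mathsf E\tau(B^2)\ge\int\psi^2d\mu$.

*Upper bound.* Fix $\eta>0$, and let $G$ be evaluated at $x+\mathrm i\eta$. For real symmetric $M$, a residue calculation gives
$$
\mathcal Q(M):=\frac\eta\pi\int\tau(MGMG^*)\,dx=\frac1p\sum_{i,j}\frac{4\eta^2}{(x_i-x_j)^2+4\eta^2}(u_i^{\mathsf T}Mu_j)^2.
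$$
This is a nonnegative quadratic form determined by $W$. Since $B$ commutes with $W$, we have $\mathcal Q(B)=\tau(B^2)$. The conditional Jensen inequality gives $\mathsf E\tau(B^2)\le\mathsf E\mathcal Q(A)$.

The identity $zG=I+WG$ bounds $\mathsf E\tau(AGAG^*)$ by $C_\eta/(1+x^2)$, so Lemma 3 may be integrated over $x$. Let $Y\sim\mu$, let $\omega$ be an independent standard Cauchy variable, and put $z_\eta=Y+\eta(\omega+\mathrm i)$. The density of $Y+\eta\omega$ is $|\operatorname{Im}g(x+\mathrm i\eta)|/\pi$. Hence
$$
\limsup\mathsf E\tau(B^2)\le\mathsf E\left\{K(z_\eta)^2+\gamma K(z_\eta)\frac{\eta|g(z_\eta)|^2}{|\operatorname{Im}g(z_\eta)|}\right\}.
$$
The integrand is bounded, by Lemma 2 and the inequality $\eta|g|^2\le|\operatorname{Im}g|$.

Now let $\eta\to0$. If $Y>0$ and $\rho(Y)>0$, the integrand tends to $\psi(Y)^2$. If $Y=0$ and $\mu_0>0$, then $|g(z_\eta)|\to\infty$, so the integrand tends to $0=\psi(0)^2$. Thus $\mathsf E\tau(B^2)\to\int\psi^2d\mu$. Since $\tau(B)\to1$ in $L^2$, equations (10) and (11) give $e_p\to\gamma\int h^2d\mu$.

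*Closed form.* Integrate $J(z)^3/z$ around a half-annulus in the upper half-plane. The function $J$ is bounded, and is real on the negative axis. It tends to $1$ at infinity, and to $2\mu_0-1$ along nonreal rays at zero. Taking imaginary parts and limits gives
$$
\int_0^\infty\operatorname{Im}\{J(x)^3\}\,\frac{dx}x=-\pi\{1-(2\mu_0-1)^3\}.
$$
On the positive axis $J=h-2\pi\mathrm ix\rho$, so
$$
6\int_0^\infty h^2\rho\,dx=8\pi^2\int_0^\infty x^2\rho^3dx+1-(2\mu_0-1)^3.
$$
The atom contributes $\mu_0h(0)^2=\mu_0(1-\mu_0)^2$ to $\int h^2d\mu$. Adding it yields (5). ∎

### 6.4 Proofs of Propositions 1 and 2, and of (7)

*Proposition 1(ii).* Expanding (2) and (11) at infinity gives $\int x\,d\mu=1$ and
$$
\int(x-1)^2d\mu=\gamma\nu_2,\quad\int(x-1)^3d\mu=\gamma^2\nu_3,\quad\int xh\,d\mu=1,\quad\int(x-1)^2h\,d\mu=\gamma\nu_2.
$$
Put $\tilde h=h-(x-1)/(\gamma\nu_2)$. Then
$$
e=1/\nu_2+\gamma\int\tilde h^2d\mu,\qquad\int(x-1)^2\tilde h\,d\mu=\gamma(\nu_2^2-\nu_3)/\nu_2. \tag{12}
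$$
For nondegenerate $\nu$ we have $\nu_2^2<\nu_1\nu_3=\nu_3$. So $\tilde h\ne0$ and $e>1/\nu_2$.

Next, $\mathsf E|AW-WA|_2^2$ is a nonnegative, permutation-invariant quadratic form in $(\lambda_1,\ldots,\lambda_t)$ that vanishes on constant vectors. It is thus a multiple of $\sum_a(\lambda_a-\bar\lambda)^2$. At $(1,0,\ldots,0)$, conditioning on the first column shows that it equals $2(p+2)(p-1)(t-1)/t^4$. Therefore
$$
\mathsf E|AW-WA|_2^2\to2\gamma^2(\nu_2-1)>0.
$$
On the other hand, $BW=WB$ implies $|AW-WA|_2\le2\|W\|\,|A-B|_2$, and $\mathsf E|A-B|_2^2\to\gamma(1-e)$. The event that $\|W\|$ exceeds a large constant contributes negligibly to the last display. Hence $e<1$.

*Proposition 1(i).* Monotonicity follows from Theorem 1, and the limit at infinity from (5). Let $\gamma\to0$. On $\{\rho>0\}$, the first identity of Lemma 2 forces $\gamma g=O(\gamma^{1/2})$ uniformly. Hence $|\beta|^2=1+2\gamma\lambda\operatorname{Re}g+O(\gamma)$. The other two identities give
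$$
h=2\operatorname{Re}g+O(1),\qquad x-1=2\gamma\nu_2\operatorname{Re}g+O(\gamma).
$$
So $\tilde h=O(1)$, and (12) gives $e=1/\nu_2+O(\gamma)$.

*Proposition 1(iii).* Let $\nu$ have density $1/(L\lambda)$ on an interval of logarithmic length $L$, placed so that its mean is one. Where $\rho(x)>0$, equation (8) gives
$$
\pi\gamma x\rho(x)=\frac1L\left|\operatorname{Im}\int\frac{d\lambda}{\{\gamma g(x)\}^{-1}-\lambda}\right|\le\frac\pi L.
$$
Thus $\int x^2\rho^3dx\le(\gamma L)^{-2}$. Let $L\to\infty$ in (5). ∎

*Proposition 2.* The functions $1,f_0,\ldots,f_k$ are linearly independent on every interval of $(0,\infty)$, so $V$ is positive definite. For $a\ge1$ we have $m_a=1+c_ag(-c_a)$, and (11) at $z=-c_a$ gives $\int f_ah\,d\mu=b_a$. The same identity for $a=0$ was obtained above. It follows that $e^{(k)}/\gamma$ is the squared norm of the projection of $h$ onto the span of $f_a-m_a$, $0\le a\le k$. In particular, $e^{(0)}=1/\nu_2$.

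Suppose $f\in L^2(\mu)$ is orthogonal to $1$ and to all $f_a$. The Cauchy transform of $f\,d\mu$ then vanishes at every $-c_a$, and hence identically. So $f=0$, and the projections converge to $h$. ∎

*Inequality (7).* Put $s=-\gamma g(-c_1)$. Equation (8) gives $\gamma m_1=I_1(s)$. As $c_1$ varies, $m_1$ covers $(0,1-\mu_0)$, so every $s>0$ with $I_1(s)<\gamma$ occurs. Differentiating (2) gives $-g'=\gamma g^2/(\gamma-I_2)$ at $-c_1$. Therefore
$$
\operatorname{Var}_\mu(f_1)=c_1^2(-g'-g^2)=(1-m_1)^2I_2/(\gamma-I_2).
$$
Projection onto $f_1-m_1$ alone gives $e^{(1)}\ge\gamma b_1^2/\operatorname{Var}_\mu(f_1)$, which is (7). ∎

### 6.5 Proof of Theorem 3

Consider one group of size $N$, and drop the index $d$. Algorithm 1 is equivariant under $S_l\mapsto CS_lC^{\mathsf T}$ for invertible $C$. Thus $\hat\Sigma=\Sigma^{1/2}M\Sigma^{1/2}$, where $M$ is the estimator computed from independent copies $W_1,\ldots,W_N$ of $W$. The matrix $M$ is invariant, and the law of $(M,\hat v)$ does not depend on $\Sigma$.

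In this subsection, $m_a,b_a,V,w$ are computed from the expected spectral distribution of $W$. They converge to the quantities of Section 3.2. Put $v=w^{\mathsf T}Vw/(Np)$, so that $Ntv\to1/e^{(k)}$.

**Lemma 4.** *Assume (C1), $N\to\infty$, and $k$ fixed. With $\delta=N^{-1/2}+p^{-1}$,*
$$
\|M-I\|=O_P(N^{-1/2}),\qquad\hat v/v=1+O_P(N^{-1/2}),\qquad|M^\circ|_2^2=pv\{1+O_P(\delta)\}.
$$

*Proof.* Let $F_{al}=f_a(W_l)$ and $D_a=N^{-1}\sum_l(F_{al}-m_aI)$. By invariance, $\mathsf ED_a=0$.

For $a\ge1$, differentiate the resolvent in $f_a(W)=I-c_a(W+c_aI)^{-1}$. This shows that $u^{\mathsf T}f_a(W)u'$ is a $\{C_0/(c_at)\}^{1/2}$-Lipschitz function of $Z$, for unit vectors $u,u'$. Gaussian concentration for $a\ge1$, and Bernstein's inequality for $a=0$, give
$$
\mathsf P(|u^{\mathsf T}D_au|>s)\le2\exp(-cNts^2),\qquad0<s\le1.
$$
A union bound over a $1/4$-net of the sphere yields $\|D_a\|=O_P(N^{-1/2})$. The entries of $F_{al}$, and hence $\tau(F_{al})$, have variance $O(1/p)$.

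The group average is $\bar W=I+D_0$. Standardizing by it multiplies each ordered eigenvalue of each $W_l$ by a factor between the extreme eigenvalues of $\bar W^{-1}$. Since $0\le xf_a'(x)\le f_a(x)$, the values of $f_a$ change by a factor $1+O_P(N^{-1/2})$, uniformly. Chebyshev's inequality across subjects then shows that
$$
\hat m_a-m_a,\quad\hat b_a-b_a,\quad\hat V-V,\quad\hat w-w\quad\text{are all }O_P(N^{-1/2}). \tag{13}
$$
This proves the claim about $\hat v$.

For $a\ge1$, the resolvent identity gives
$$
W_l(W_l+c_a\bar W)^{-1}\bar W=F_{al}+F_{al}D_0F_{al}-c_aF_{al}D_0(W_l+c_a\bar W)^{-1}D_0F_{al}.
$$
The last term has norm at most $\|D_0\|^2\|\bar W^{-1}\|$. With $L_a=N^{-1}\sum_lF_{al}D_0F_{al}$, we obtain, in operator norm,
$$
\hat b_a\hat\Sigma^{(a)}=(m_a-\hat m_a^2)I+D_a+L_a-\hat m_a^2D_0+O_P(N^{-1}). \tag{14}
$$
Since $\|L_a\|\le\|D_0\|$, this proves $\|M-I\|=O_P(N^{-1/2})$.

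We next show that the two terms involving $D_0$ cancel, up to a scalar matrix. Let $\mathcal T_l(H)=F_{al}HF_{al}$ and $\mathcal T=\mathsf E\mathcal T_l$. Then
$$
L_a-\mathcal T(D_0)=N^{-2}\sum_{l,l'}(\mathcal T_l-\mathcal T)(W_{l'}-I).
$$
Each summand has bounded second moment in $|\cdot|_2$. For $l\ne l'$, it has mean zero given either subject, so summands from different unordered pairs are orthogonal. There are only $N$ diagonal terms. Hence $|L_a-\mathcal T(D_0)|_2=O_P(N^{-1})$.

The map $\mathcal T$ is self-adjoint and commutes with orthogonal conjugation. It therefore preserves scalar matrices, and multiplies traceless symmetric matrices by a constant. Evaluating it on the matrix with ones at $(1,2)$ and $(2,1)$ shows that the constant is
$$
\mathsf E\{(F_{al})_{11}(F_{al})_{22}+(F_{al})_{12}^2\}=m_a^2+O(1/p).
$$
Taking traceless parts in (14) and using (13), we conclude that
$$
\Big|M^\circ-N^{-1}\sum_l\Xi_l\Big|_2=O_P(N^{-1/2}\delta),\qquad\Xi_l=\sum_{a=0}^kw_aF_{al}^\circ/b_a. \tag{15}
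$$

The $\Xi_l$ are independent, centered and invariant. They satisfy $\mathsf E|\Xi_l|_2^2=w^{\mathsf T}Vw+O(1/p)$ and $\mathsf E|\Xi_l|_2^4=O(1)$. The variables $\tau(\Xi_l\Xi_{l'})$, $l<l'$, are uncorrelated, and have second moment $O(p^{-2})$ by Lemma 1. Hence
$$
N\Big|N^{-1}\sum_l\Xi_l\Big|_2^2=w^{\mathsf T}Vw+O_P(\delta).
$$
Together with (15), this proves the last claim. ∎

The proof also shows that the exceptional event in Algorithm 1 has vanishing probability. Set $M=I$ on that event, which preserves invariance.

Fix a link $(i,j)$. After normalization, columns $i$ and $j$ of $\Sigma^{1/2}$ can be written as $u_1\cos\varphi\pm u_2\sin\varphi$. Here $u_1,u_2$ are orthonormal and $\zeta_{ij}(\Sigma)=\log\cot\varphi$. Put $u_\pm=(u_1\pm u_2)/\sqrt2$.

Given its eigenvalues, $M$ has Haar eigenvectors. Apply concentration on the sphere, Lemma 4, and a union bound. Uniformly over the $4q$ vectors $u\in\{u_1,u_2,u_+,u_-\}$ arising from all links,
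$$
u^{\mathsf T}M^\circ u=O_P\left(\sqrt{\frac{\log p}{Np}}\right),\qquad u^{\mathsf T}(M^\circ)^2u=|M^\circ|_2^2\left\{1+O_P\left(\sqrt{\frac{\log p}p}\right)\right\}. \tag{16}
$$
By polarization, the first bound also holds for $u_1^{\mathsf T}Mu_2$.

Write $M_{[ab]}=u_a^{\mathsf T}Mu_b$. Using $\sinh(\operatorname{artanh}x)=x/(1-x^2)^{1/2}$, we obtain the exact identity
$$
\sinh\zeta_{ij}(\hat\Sigma)=\left(1-\frac{M_{[12]}^2}{M_{[11]}M_{[22]}}\right)^{-1/2}\sinh\left\{\zeta_{ij}(\Sigma)+\frac12\log\frac{M_{[11]}}{M_{[22]}}\right\}. \tag{17}
$$
It holds for any positive definite $M$. In particular, $H=u_1u_1^{\mathsf T}-u_2u_2^{\mathsf T}$ gives the unit-speed submodel mentioned in Section 2.2.

For $s\ge1$ and all real $x$, we have $|\operatorname{arsinh}(sx)-\operatorname{arsinh}x|\le\log s$. Therefore (16) and (17) give, uniformly over links and over $\Sigma$,
$$
\zeta_{ij}(\hat\Sigma)-\zeta_{ij}(\Sigma)=u_-^{\mathsf T}M^\circ u_+/\tau(M)+O_P\{\log p/(Np)\}. \tag{18}
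$$

The vector $y=(I-u_+u_+^{\mathsf T})M^\circ u_+$ has a rotation-invariant law on $u_+^\perp$. Let $\chi$ be an independent chi variable with $p-1$ degrees of freedom. Then $\xi=\chi\,u_-^{\mathsf T}y/\|y\|$ is exactly standard normal, where an independent uniform direction is used if $y=0$. Also, $u_-^{\mathsf T}M^\circ u_+=\xi\|y\|/\chi$. By (16) and Lemma 4, uniformly over links,
$$
\|y\|/\{\chi\,\tau(M)\}=v^{1/2}\big[1+O_P\{N^{-1/2}+(\log p/p)^{1/2}\}\big].
$$
The maximum of $|\xi|$ over links is $O_P\{(\log p)^{1/2}\}$. Hence (18), divided by $v^{1/2}$, differs from $\xi$ by at most
$$
O_P\{(\log p/N)^{1/2}+p^{-1/2}\log p\}=o_P\{(\log p)^{-1/2}\},
$$
where we used (C2).

Carry out this construction independently for the two groups, and put
$$
\xi_{ij}=(v_1^{1/2}\xi_{1,ij}-v_2^{1/2}\xi_{2,ij})/(v_1+v_2)^{1/2}.
$$
Since $\hat\sigma^2=(v_1+v_2)\{1+O_P(n^{-1/2})\}$, the theorem follows.

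For partial correlations, write $\hat\Sigma^{-1}=\Sigma^{-1/2}M^{-1}\Sigma^{-1/2}$. The matrix $M^{-1}$ is invariant, and equals $2I-M+O_P(N^{-1})$ in operator norm. It thus satisfies Lemma 4, and the same argument applies. ∎

### 6.6 Proof of Theorem 5

The variables $U_{ij}=2\{1-\Phi(|\xi_{ij}|)\}$ are uniform. For $x\ge0$, the derivative of $\log\{1-\Phi(x)\}$ is at most $1+x$ in absolute value. Fix $\epsilon>0$. By Theorem 3, with probability tending to one, $U_{ij}\le(1+\epsilon)P_{ij}$ for all true nulls. A union bound gives the first claim.

For the second, put $s=(1+\epsilon)\alpha/(q\ell_q)$. On the same event, a rejected true null has $U_{ij}\le Rs$. Its contribution $1/R$ to the false discovery proportion is therefore at most $I(U_{ij}\le qs)/\lceil U_{ij}/s\rceil$. This bound has mean at most $s\ell_q$. Sum over the true nulls, and let $\epsilon\to0$. ∎

### 6.7 Proof of Theorem 4

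Let $H_{ij}$ have ones at $(i,j)$ and $(j,i)$, and zeros elsewhere. Put
$$
\theta=c\{\log q/(nt)\}^{1/2},\qquad\theta_1=n\theta/n_1,\qquad\theta_2=-n\theta/n_2.
$$
The pair $\Sigma_d=\exp(\theta_dH_{ij})$ has $\Delta_{ij}=\theta_1-\theta_2=\theta$, and all its other links are null. This holds for both correlations and partial correlations. In particular, the pair lies in $\mathcal U(c)$.

*Part (i).* The size bound follows from Theorem 5. The critical value for $|T_{ij}|$ is $\{1+o(1)\}(2\log q)^{1/2}$. By Theorem 3, a link with $|\Delta_{ij}|\ge\theta$ exceeds it with probability tending to one if $c^2e^{(k)}>2$. If $c^2e^{(k)}<2$, take the pair above. Its non-null link is rejected with vanishing probability, and Theorem 5 covers the remaining links.

*Part (ii).* We compare $\Sigma_1=\Sigma_2=I$ with the uniform mixture of the $q$ pairs above. We use the truncated second moment method (see Ingster and Suslina, 2003). All expectations below are under this null.

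Put $\epsilon_d=t^{1/2}\theta_d$. Then $\epsilon_d\to0$ and $\sum_dn_d\epsilon_d^2=c^2\log q$. For one subject in group $d$, the logarithm of (9) is
$$
t\sinh(\theta_d)A_{ij}-\tfrac t2(\cosh\theta_d-1)(A_{ii}+A_{jj}).
$$
The variable $t^{1/2}A_{ij}$ is uniformly sub-exponential. The second term is nonpositive, and is $O(\epsilon_d^2)$ in every $L^m$. So (9) equals $1+\epsilon_dt^{1/2}A_{ij}+O(\epsilon_d^2)$ in $L^3$. Conditioning on $W$, the likelihood ratio of the observed matrix is
$$
L_{ij}=1+\epsilon_dt^{1/2}B_{ij}+R_{ij},\qquad\|R_{ij}\|_{L^3}=O(\epsilon_d^2). \tag{19}
$$
Let $\mathcal L_{ij}$ be the product of these ratios over all subjects.

For $0<s\le1$ and $x\ge-1$,
$$
(1+x)^{1+s}\le1+(1+s)x+s(1+s)x^2/2+C|x|^3.
$$
Put $\kappa=c^2e/2<1$. Equations (10) and (19), with Theorem 2, give $\mathsf E\mathcal L_{ij}^{1+s}\le q^{s(1+s)\kappa+o(1)}$. Choose $s$ and $\kappa'$ with $(1+s)\kappa<\kappa'<1$. Then
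$$
\mathsf E\{\mathcal L_{ij}I(\mathcal L_{ij}>q^{\kappa'})\}\le q^{-s\kappa'}\mathsf E\mathcal L_{ij}^{1+s}\to0. \tag{20}
$$

Now take distinct links $(i,j)$ and $(i',j')$. Some node belongs to the first and not to the second. Reversing the sign of that row of $Z$ negates $B_{ij}$, and fixes $B_{i'j'}$ and $R_{i'j'}$. The same holds with the two links interchanged. Hence
$$
\mathsf E(L_{ij}L_{i'j'})=1+\mathsf E(R_{ij}R_{i'j'})=1+O(\epsilon_d^4).
$$
By (C2), it follows that $\mathsf E(\mathcal L_{ij}\mathcal L_{i'j'})\le\exp\{C(\log q)^2/n\}=1+o(1)$.

The average $q^{-1}\sum_{i<j}\mathcal L_{ij}I(\mathcal L_{ij}\le q^{\kappa'})$ therefore has mean $1-o(1)$, and second moment at most $q^{\kappa'-1}+1+o(1)$. It tends to one in $L^2$. By (20), the mixture likelihood ratio $q^{-1}\sum_{i<j}\mathcal L_{ij}$ tends to one in $L^1$. The average power of any test over these $q$ alternatives thus exceeds its size by at most $o(1)$. ∎
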